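\documentclass{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\BIC}{BIC}
\DeclareMathOperator{\CIM}{CIM}
\DeclareMathOperator{\DAG}{DAG}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title[Causal Discovery with Arbitrary Mechanisms]{Greedy Causal Discovery with a Bounded Number of Arbitrary Mechanisms}
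\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Greedy Equivalence Search (GES) is an edge-walk on the characteristic imset polytope $\CIM_p$, and its consistency rests on faithfulness.
We study positive distributions obtained from a faithful one by replacing $k$ unknown mechanisms with arbitrary ones.
Already for $k=1$ there can be a suboptimal vertex from which every improving edge changes at least $p-4$ adjacencies.
We show that Meek's conjecture nevertheless applies on a face of a slightly larger characteristic imset polytope, on which the parent sets of the $k$ nodes are fixed.
Thus, given a conditional independence oracle and a bound $d$ on the in-degree, one of $O(p^{(d+1)k})$ greedy edge-walks ends in the true Markov equivalence class, and an I-map at least as sparse as the true DAG is found in time $p^{(d+1)(k+1)+O(1)}$.
Under the Exponential Time Hypothesis the exponent cannot be lowered to $o(k/\log k)$, even for Gaussian distributions and $d=36$.
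Finally, for $n$ samples from a fixed linear Gaussian DAG model with random weights, GES can score below the true DAG with probability $\Omega(n^{-1/2})$.
A variant of our algorithm, running in polynomial time for bounded $k$ and bounded degree, lowers this probability to $n^{-(k+1)/2+o(1)}$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A directed acyclic graph (DAG) $\GG$ on $[p]=\{1,\dots,p\}$ models a joint distribution as a product of \emph{mechanisms}, one conditional distribution for each variable given its parents.
Causal discovery asks for the Markov equivalence class (MEC) of $\GG$, and score-based methods look for it among the sparsest DAGs that fit the data.
In general this search is NP-hard, even with unlimited data and bounded in-degree \cite{CHM04}.
If the distribution is \emph{faithful} to $\GG$, then Chickering's proof of Meek's conjecture shows that the Greedy Equivalence Search (GES) succeeds \cite{C02}, and for bounded in-degree a selective version does so in polynomial time \cite{CM15}.

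Faithfulness is a condition on all mechanisms jointly, and a single regulator or noisy parity gate can destroy it.
Near violations are also common \cite{URBY13}.
Exhaustive search only needs the true MEC to be the unique sparsest one that fits \cite{RU18}, and much work has gone into closing the gap between these two assumptions.
Examples are conservative versions of the PC algorithm \cite{RSZ06}, conditions designed for parity gates \cite{MGM21}, larger sets of moves on permutations \cite{LAR22,SWU21}, and the use of experiments \cite{MZU26}.
To our knowledge, none of the observational methods guarantees a sparsest DAG in polynomial time when even one mechanism is unrestricted.

Linusson, Restadh and Solus \cite{LRS23} proposed a geometric route to better algorithms.
They showed that GES and its relatives walk along edges of the characteristic imset polytope $\CIM_p$ of \cite{SHL10}, and that hybrid algorithms confine this walk to a face.
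A walk using every edge is exact, so they suggested identifying more of the edges.
The edges and the diameter were studied further in \cite{LR23,LRS22,R23}.
In this paper we find that it is their observation about faces that leads beyond faithfulness.

We call a positive distribution \emph{$k$-faithful} if it arises from a faithful one by replacing at most $k$ mechanisms.
The replacements may be chosen with full knowledge of the other mechanisms, and we are not told where they are.
Faithfulness is the case $k=0$, and $k=p$ is no assumption at all.
In Section~\ref{sec:faces} we show that once the parent sets of the $k$ nodes are fixed, the backward phase of GES has no spurious local optima (Theorem~\ref{thm:meek}).
This requires no parametric assumption.
Trying all choices gives an algorithm, \emph{pinned greedy CIM}, that runs in polynomial time for bounded $k$ and bounded in-degree, given a conditional independence oracle (Theorem~\ref{thm:main}).
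For Gaussian and multinomial models it matches exhaustive search over DAGs of that in-degree in the large-sample limit, outside a set of parameters of codimension at least $k+1$ (Corollary~\ref{cor:codim}).

Section~\ref{sec:lower} contains two lower bounds.
Edges of $\CIM_p$ that change few adjacencies cannot repair even one mechanism (Theorem~\ref{thm:short}).
Moreover, under the Exponential Time Hypothesis, the exponent of our running time is optimal up to a factor $O(\log k)$ for each fixed in-degree bound $d\geq36$ (Theorem~\ref{thm:hard}).
In Section~\ref{sec:finite} we turn to linear Gaussian models with random weights, as simulated in \cite{LRS23}.
We show that for bounded degree each fixed parent set gains a factor of about $\sqrt n$ in our bound on the probability that the search fails (Theorem~\ref{thm:finite}).
The longer proofs are collected in Appendix~\ref{sec:proofs}.

\section{Preliminaries}
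\label{sec:prel}

We refer to \cite{L96} for DAG models and d-separation.
DAGs have \emph{arrows}, and the word \emph{edge} is used for polytopes and undirected graphs.
We write $\pa_\GG(v)$ for the parents of $v$, $\fa_\GG(v)=\pa_\GG(v)\cup\{v\}$ for its \emph{family}, and $\GG|_U$ for the subgraph induced on $U$.
Two nodes are \emph{moral neighbors} if some family contains both.

All distributions have strictly positive densities with respect to a product measure.
A distribution $P$ is \emph{Markov} to $\GG$, and $\GG$ is an \emph{I-map} of $P$, if
\[
P(x)=\prod_{v\in[p]}P_v(x_v\mid x_{\pa_\GG(v)}).
\]
The mechanism $P_v$ is then the conditional density of $X_v$ given $X_{\pa_\GG(v)}$.
An I-map is \emph{sparsest} if no I-map has fewer arrows.
We say that $P$ is \emph{faithful} to $\GG$ if its conditional independence (CI) statements are exactly the d-separations of $\GG$.
In the Gaussian and the multinomial model of any DAG, the unfaithful parameters lie in the zero set of a nonzero polynomial \cite{M95,SGS00}.

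We write $\GG\leq\HH$ if every d-separation of $\HH$ holds in $\GG$.
In that case the skeleton of $\HH$ contains that of $\GG$.
If $P$ is faithful to $\GG$, then its I-maps are exactly the DAGs $\HH\geq\GG$.
Two DAGs are (Markov) \emph{equivalent} if they have the same d-separations or, equivalently, the same skeleton and v-structures \cite{VP90}.
An arrow $x\to y$ is \emph{covered} if $\pa(y)=\fa(x)$, and reversing a covered arrow gives an equivalent DAG \cite{C02}.

The \emph{characteristic imset} $c_\GG$ is the $0/1$-vector, indexed by the sets $S\subseteq[p]$ with $|S|\geq2$, in which $c_\GG(S)=1$ exactly when $v\in S\subseteq\fa_\GG(v)$ for some $v$.
It is a complete invariant of the MEC, and $\CIM_p$ is the convex hull of these vectors \cite{SHL10}.
Two classes of edges of $\CIM_p$, \emph{edge pairs} and \emph{turn pairs}, were found in \cite{LRS23}.
They include every change of MEC obtained by adding, removing or reversing one arrow.
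In both classes the two imsets differ only on supersets of one pair of nodes, and this pair is adjacent in at least one of the two DAGs.

A \emph{deletion} of $\HH$ is a DAG obtained by removing one arrow from a DAG equivalent to $\HH$.
The first part of the next theorem is the form of Meek's conjecture that we need.
The second is \cite[Theorem 2 and Proposition 1]{CM15}.

\begin{theorem}[\cite{C02,CM15}]
\label{thm:chickering}
Let $\GG\leq\HH$ be inequivalent DAGs on $N$ nodes.
Then some deletion $\HH'$ of $\HH$ satisfies $\GG\leq\HH'$.
If $\GG$ has in-degree at most $r$, then $\HH'$ can be taken from a list of deletions that is computed from $\HH$ and $r$ alone in time $N^{r+O(1)}$.
\end{theorem}

For $n$ Gaussian or multinomial samples, $\BIC(\GG)$ is the maximal log-likelihood minus $\frac12\dim(\GG)\log n$, where $\dim(\GG)$ is the number of parameters.
This score is \emph{consistent} \cite{C02,H88}.
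That is, for fixed $P$ and with probability tending to one, every I-map scores higher than every other DAG, and of two I-maps with different dimensions the smaller scores higher.

For a Gaussian distribution with covariance matrix $\Sigma$ we put $K^W=(\Sigma_{WW})^{-1}$.
Then $K^W_{xy}=0$ if and only if $X_x\indep X_y\mid X_{W\setminus\{x,y\}}$.
Given a topological order of an I-map, let $W(x,y)$ be the initial segment ending at the later of $x$ and $y$.
The Markov property gives
\begin{equation}
\label{eq:nonadj}
K^{W(x,y)}_{xy}=0\quad\text{whenever $x$ and $y$ are not adjacent.}
\end{equation}

\section{Pinned Faces of the $\CIM$ Polytope}
\label{sec:faces}

We begin with the assumption that will replace faithfulness.

\begin{definition}[$k$-faithful]
\label{def:kfaithful}
Let $P$ be Markov to $\GG$ and let $B\subseteq[p]$.
Suppose there are a DAG $\GG_0$, obtained from $\GG$ by removing some (possibly no) arrows into $B$, and a distribution $Q$ faithful to $\GG_0$, such that $Q_v=P_v$ for all $v\notin B$.
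Then we say that $P$ is \emph{faithful to $\GG$ outside $B$}.
If this holds for some $B$ with $|B|\leq k$, then $P$ is \emph{$k$-faithful} to $\GG$.
\end{definition}

In other words, an adversary inspects a faithful model and rewrites $k$ mechanisms, possibly giving them additional parents.
The number of CI statements created in this way is not restricted.

\begin{example}
Besides tuned weights and noisy parity gates, the definition covers hidden confounding among $k$ variables.
Let $Q$ be faithful to $\GG_0$, with topological order $1,\dots,p$, and let the mechanisms in $B$ also depend on a hidden source $h$.
The density of $X_{[j]}$ becomes
\[
\prod_{v\in[j]\setminus B}Q_v\cdot\int\prod_{t\in[j]\cap B}f_t(x_t\mid x_{\pa_{\GG_0}(t)},h)\,d\mu(h).
\]
Taking ratios for consecutive $j$ shows that the observed distribution is faithful outside $B$ to the DAG in which each $t\in B$ has as parents all earlier nodes of $\bigcup_{u\in B}\fa_{\GG_0}(u)$.
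\end{example}

\begin{definition}[Pin list]
A \emph{pin list} is a sequence $L=((t_1,S_1),\dots,(t_m,S_m))$ with distinct nodes $t_i$ and sets $S_i\subseteq[p]\setminus\{t_i,\dots,t_m\}$.
Let $\DAG_L$ be the set of DAGs with $\pa(t_i)=S_i$ for all $i$, and let
\[
\CIM_L=\conv(c_\HH\colon\HH\in\DAG_L).
\]
An \emph{$L$-deletion} of $\HH\in\DAG_L$ is obtained from an equivalent DAG in $\DAG_L$ by removing an arrow whose head is not one of the $t_i$.
\end{definition}

Listing the pairs $(t,\pa_\GG(t))$, $t\in B$, in a topological order of $\GG$ gives a pin list, which we denote by $L(\GG,B)$.

Every $L$-deletion is an edge pair, and hence an edge of both $\CIM_p$ and $\CIM_L$.
To see $\CIM_L$ as a face we add nodes, in the way that intervention nodes are added in \cite{HJS24,YKU18}.
For $\HH\in\DAG_L$, let $\HH^+$ be obtained by adding two new nodes $t',t''$ and arrows $t'\to t\gets t''$ for each pin $(t,S)$.

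\begin{proposition}
\label{prop:face}
The imsets $c_{\HH^+}$, $\HH\in\DAG_L$, are the vertices of a face of $\CIM_{p+2m}$ that is a translate of $\CIM_L$.
Moreover, if $\GG,\HH\in\DAG_L$, then every DAG $\mathcal E$ with $\GG^+\leq\mathcal E\leq\HH^+$ equals $\DD^+$ for some $\DD\in\DAG_L$.
\end{proposition}

\begin{proof}
A DAG has the form $\DD^+$ with $\DD\in\DAG_L$ if and only if, for each pin $(t,S)$, the only neighbor of $t'$ and of $t''$ is $t$, and $t'\to t\gets x$ is a v-structure exactly for $x\in S\cup\{t''\}$.
These conditions set certain coordinates of the imset to $0$ or $1$, so they define a face.
On this face the coordinates involving a new node are constant, and the others are those of $c_\DD$.

The skeleton of $\mathcal E$ lies between those of $\GG^+$ and $\HH^+$.
Hence $t$ is the only neighbor of $t'$ and $t''$, and it is adjacent to all of $S$.
Let $x\neq t'$ be a neighbor of $t$ in $\mathcal E$.
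Some set d-separates $t'$ and $x$ in $\HH^+$, and therefore also in $\mathcal E$.
In either DAG this set omits $t$ if and only if $t'\to t\gets x$.
So this v-structure is in $\mathcal E$ exactly when $x\in S\cup\{t''\}$.
\end{proof}

The point of pinning is that the pinned mechanisms play no part in deciding which vertices of the face fit the distribution.
This is an instance of the truncated factorization used to model interventions \cite{SGS00}, which was applied to structure learning in \cite{SRR09}.

\begin{lemma}
\label{lem:cancel}
Let $\GG$ and $\HH$ have the same parent set at each node of $B$, and let $P$ be Markov to $\GG$.
Then $\HH$ is an I-map of $P$ if and only if there are conditional densities $g_v$ with
\begin{equation}
\label{eq:cancel}
\prod_{v\notin B}P_v(x_v\mid x_{\pa_\GG(v)})=\prod_{v\notin B}g_v(x_v\mid x_{\pa_\HH(v)}).
\end{equation}
\end{lemma}

\begin{proof}
If $P$ factorizes according to both DAGs, then the factor at $t\in B$ is the same conditional density in both factorizations.
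It is positive, so we may cancel it.
For the converse, multiply \eqref{eq:cancel} by $\prod_{t\in B}P_t$.
\end{proof}

\begin{theorem}
\label{thm:meek}
Let $P$ be faithful to $\GG$ outside $B$, and let $L=L(\GG,B)$.
Then every I-map $\HH\in\DAG_L$ of $P$ satisfies $\GG^+\leq\HH^+$.
If $\HH$ is not equivalent to $\GG$, then some $L$-deletion of $\HH$ is an I-map of $P$.
\end{theorem}

\begin{proof}
Take $\GG_0$ and $Q$ as in Definition~\ref{def:kfaithful}.
Let $\HH_0$ be obtained from $\HH$ by removing the same arrows into $B$.
By Lemma~\ref{lem:cancel}, equation \eqref{eq:cancel} holds.
It involves only mechanisms shared by $P$ and $Q$, so the same lemma shows that $\HH_0$ is an I-map of $Q$.
As $Q$ is faithful, $\GG_0\leq\HH_0$.

Next let $R$ be a Gaussian distribution faithful to $\GG^+$.
Its mechanisms $R_v$, $v\in[p]\setminus B$, together with standard normal densities at the nodes of $B$, define a distribution Markov to $\GG_0$, and hence to $\HH_0$.
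By Lemma~\ref{lem:cancel}, the product of these $R_v$ can be rewritten as in \eqref{eq:cancel}.
Multiplying by the remaining mechanisms of $R$ shows that $R$ factorizes according to $\HH^+$.
Thus $\GG^+\leq\HH^+$.

If $\HH$ is not equivalent to $\GG$, then Theorem~\ref{thm:chickering} gives a deletion of $\HH^+$ that lies above $\GG^+$.
Proposition~\ref{prop:face} applies both to this deletion and to the DAG from which the arrow was removed.
Hence the deletion is $\DD^+$ for an $L$-deletion $\DD$ of $\HH$.
The new nodes are sources of degree one and do not affect d-separation within $[p]$.
So $\GG\leq\DD$, and $\DD$ is an I-map of $P$.
\end{proof}

It remains to find a vertex at which to start.
Given $L$, order the nodes by listing $S_1$, then $t_1$, then the new elements of $S_2$, then $t_2$, and so on, with all remaining nodes last.
Let $\HH_L\in\DAG_L$ be the DAG in which every unpinned node has all its predecessors as parents.
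This gives Algorithm~\ref{alg:pinned}.

\begin{algorithm}[t]
\caption{Pinned Greedy CIM}
\label{alg:pinned}
\raggedright
\textbf{Input:} Data, and integers $k$ and $d$.\\
\textbf{Output:} A characteristic imset.
\begin{algorithmic}
\For{each pin list $L$ with at most $k$ pins and all $|S_i|\leq d$}
\State $\HH\gets\HH_L$
\While{some $L$-deletion $\DD$ of $\HH$ has $\BIC(\DD)>\BIC(\HH)$}
\State $\HH\gets\DD$
\EndWhile
\State Record $\HH$
\EndFor
\State \Return $c_\HH$ for a recorded $\HH$ with the highest BIC
\end{algorithmic}
\end{algorithm}

The \emph{oracle version} of the algorithm uses CI queries in place of the BIC.
It skips $L$ unless $\HH_L$ is an I-map, which takes one query per pin.
It accepts the removal of $x\to y$ if $X_x\indep X_y\mid X_{\pa(y)\setminus\{x\}}$, that is, if the result is again an I-map.
It returns a recorded DAG with the fewest arrows.

\begin{theorem}
\label{thm:main}
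Let $P$ be a positive distribution that is $k$-faithful to a DAG $\GG$ of in-degree at most $d$.
\begin{enumerate}
\item The oracle version of Algorithm~\ref{alg:pinned} performs at most $2p^{(d+1)k}$ edge-walks on $\CIM_p$.
However the deletions are chosen, one of them ends at $c_\GG$.
The output is an I-map with at most as many arrows as $\GG$.
\item The oracle version can be run with $p^{(d+1)(k+1)+O(1)}$ CI queries and operations.
\item For Gaussian or multinomial data, with probability tending to one as $n\to\infty$, one of the walks of Algorithm~\ref{alg:pinned} ends at $c_\GG$.
\end{enumerate}
In particular, the MEC of $\GG$ is recovered whenever it is the unique MEC of I-maps with the fewest arrows or, in (3), the fewest parameters.
\end{theorem}

\begin{proof}
There are at most $p^{d+1}$ possible pins, and so at most $2p^{(d+1)k}$ lists.
One of them is $L=L(\GG,B)$.
In the order defining $\HH_L$, the predecessors of $t_i$ include $\pa_\GG(t_i)$ and are non-descendants of $t_i$ in $\GG$.
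Hence $\HH_L$ is an I-map.
The walk from $\HH_L$ visits only I-maps and has at most $\binom p2$ steps.
By Theorem~\ref{thm:meek} it can only stop at $c_\GG$.
This proves (1).

For (2), note that $\GG^+$ has in-degree at most $d+2$.
At each step we consider only the deletions of $\HH^+$ listed by Theorem~\ref{thm:chickering} with $r=d+2$ that remain on the face.
By the proof of Theorem~\ref{thm:meek}, this does not change where the walk for $L(\GG,B)$ ends.
Each walk then takes time $p^{d+O(1)}$.

For (3), consistency shows that, with probability tending to one, a deletion of an I-map increases the BIC if and only if it is an I-map.
On this event the argument for (1) applies.
\end{proof}

Throughout, running times omit factors depending only on $d$.
For fixed $k$ and $d\geq2$, any list of MECs that is sure to contain the true one must have length $\Omega(p^{(d+1)k})$.
Indeed, the standard Gaussian is $k$-faithful to every DAG whose arrows form $k$ disjoint colliders with $d$ parents each.

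The parameters excluded by faithfulness can form a hypersurface.
Each pin raises the guaranteed codimension by one.

\begin{corollary}
\label{cor:codim}
Consider the Gaussian or multinomial model of a DAG $\GG$ of in-degree at most $d$.
Outside a semialgebraic set of parameters of codimension at least $k+1$, the distribution is $k$-faithful to $\GG$ and, with probability tending to one, the output of Algorithm~\ref{alg:pinned} scores at least as high as every DAG of in-degree at most $d$.
\end{corollary}

\begin{proof}
Let $\DD$ be any DAG and $N=\dim(\DD)$.
Its parameter space is a product of open sets, one for each node.
Let $f\neq0$ be a polynomial vanishing on the unfaithful parameters.
Let $Z_B$ consist of those $\theta$ for which $f$ vanishes at all points agreeing with $\theta$ outside the nodes of $B$.
This is a proper algebraic condition on the coordinates outside $B$.
All parameters outside $Z(\DD)=\bigcap_{|B|\leq k}Z_B$ are $k$-faithful.

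If $k\geq p$, then $Z(\DD)$ is empty.
Otherwise, suppose that $Z(\DD)$ contains a manifold of dimension $N-k$.
Its projection to some $N-k$ coordinates then has nonempty interior.
The other $k$ coordinates belong to a set $B$ of at most $k$ nodes, which contradicts that $Z_B$ is proper.
Thus $\dim Z(\DD)\leq\dim(\DD)-k-1$.

Now exclude every parameter of $\GG$ whose distribution also arises from $Z(\DD)$ for some $\DD$ with $\dim(\DD)\leq\dim(\GG)$.
The parametrizations are injective and semialgebraic, so this set has codimension at least $k+1$.
By consistency, the best DAG of in-degree at most $d$ is, with probability tending to one, an I-map $\DD$ with $\dim(\DD)\leq\dim(\GG)$.
Theorem~\ref{thm:main}(3) applies to each such $\DD$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

One might hope to avoid trying many faces by adding edges to a single walk.
The next theorem shows that the added edges would have to be very long.

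\begin{theorem}
\label{thm:short}
For each $p\geq6$ there is a Gaussian distribution that is $1$-faithful to its unique sparsest I-map $\GG$, and an I-map $\HH$ with $p-2$ more arrows than $\GG$, with the following property.
With probability tending to one, every DAG with a higher BIC than $\HH$ has at least $p-4$ adjacencies that are absent from $\HH$.
\end{theorem}

Thus $c_\HH$ is a local optimum for all edge pairs, all turn pairs, and all other edges that keep the skeleton fixed.
The arbitrary mechanism in the construction is that of a source, so by Theorem~\ref{thm:meek} a single pin $(t,\emptyset)$ removes the obstruction.

We next ask whether some other algorithm could avoid an exponent that grows with $k$.
Consider the following problem.
The input is an integer $k$ and a rational covariance matrix of bit size $s$.
We are promised that the Gaussian distribution is $k$-faithful to a sparsest I-map of in-degree at most $d$, and we must find a sparsest I-map.
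For fixed $d$, Theorem~\ref{thm:main} solves this in time $s^{O(k+1)}$.

\begin{theorem}
\label{thm:hard}
Let $d=36$ and let $f$ be computable.
The problem above cannot be solved in time $f(k)s^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$.
It cannot be solved in time $f(k)s^{o(k/\log k)}$ unless the Exponential Time Hypothesis fails.
\end{theorem}

\section{Finite Samples}
\label{sec:finite}

We now consider $n$ independent samples from
\[
X_v=\sum_{u\in\pa_\GG(v)}\lambda_{uv}X_u+\varepsilon_v,
\]
where the $\varepsilon_v$ are independent standard normal variables.
The weights $\lambda_{uv}$ are drawn independently from densities on $[-1,1]$ bounded by a constant $A$.
The simulations of \cite{LRS23} use the uniform distribution on $[-1,-\frac14]\cup[\frac14,1]$.
Such a model is almost surely faithful, but it may be too close to a cancellation for $n$ samples to tell the difference.

We say that an algorithm makes a \emph{search error} if it fails to return a DAG with BIC at least $\BIC(\GG)$.
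Exhaustive search never does so.
All probabilities below are over both the weights and the samples.

\begin{proposition}
\label{prop:ges}
Let $\GG$ have arrows $1\to2\to4$ and $1\to3\to4$, with weights uniform on $[-1,-\frac14]\cup[\frac14,1]$.
Run the forward phase of GES from the empty graph, followed by any BIC-increasing walk along edge pairs and turn pairs.
Then a search error has probability $\Omega(\sqrt{\log n/n})$.
\end{proposition}

To improve on this rate we replace the walk on each face by a rule that settles one parent set at a time and uses only small submatrices of the sample covariance matrix.
Recursive elimination by local tests is due to Mokhtarian, Akbari, Ghassami and Kiyavash \cite{MAGK21}, who assume faithfulness.
What we add is the pinning and its probabilistic analysis.

Let $\gamma=(d+1)^{-5}$, and let hats denote sample versions.
We say that $(v,S)$ \emph{passes in $U$} at level $\tau$ if $S\subseteq U\setminus\{v\}$, $|S|\leq d$, and
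\begin{enumerate}
\item[(T1)] $|\widehat\Cov(X_v,X_y\mid X_S)|\leq\gamma\tau/2$ for all $y\in U\setminus(S\cup\{v\})$;
\item[(T2)] $|\hat K^W_{xy}|\geq\tau/2$ whenever $v\in W\subseteq S\cup\{v\}$ and $x,y\in W$ are distinct.
\end{enumerate}

\begin{algorithm}[t]
\caption{Pinned Elimination}
\label{alg:elim}
\raggedright
\textbf{Input:} Data, integers $k$ and $d$, and a level $\tau$.\\
\textbf{Output:} A characteristic imset, or failure.
\begin{algorithmic}
\For{each pin list $L$ with at most $k$ pins and all $|S_i|\leq d$}
\State $U\gets[p]$
\While{$U\neq\emptyset$}
\State $F\gets$ the union of the sets $S\cup\{t\}$ over the pins $(t,S)$ left in $L$
\If{some $(v,S)$ with $v\in U\setminus F$ passes in $U$}
\State Set $\pa_\HH(v)=S$ and remove $v$ from $U$
\ElsIf{$L$ is not empty}
\State Remove the last pin $(t,S)$, set $\pa_\HH(t)=S$, and remove $t$ from $U$
\Else
\State Abandon this pin list
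\EndIf
\EndWhile
\State Record $\HH$
\EndFor
\State \Return $c_\HH$ for a recorded $\HH$ with the highest BIC, if there is one
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:elim} uses $O(np^2+p^{(d+1)k+d+3})$ arithmetic operations.

\begin{theorem}
\label{thm:finite}
For all $d$, $A$ and $M$ there is a constant $C$ such that the following holds.
Let every node of $\GG$ have at most $d$ neighbors, and let $0<\tau<1/C$.
The probability that $\max_v\Var(X_v)\leq M$ and yet Algorithm~\ref{alg:elim} records no DAG equivalent to $\GG$ is at most
\[
\binom p{k+1}\bigl(C\tau\log(1/\tau)\bigr)^{k+1}+Cp^2e^{-n\tau^2/C}.
\]
\end{theorem}

\begin{corollary}
Let every node of $\GG$ have at most $d$ neighbors.
\begin{enumerate}
\item For fixed $\GG$ and $k$, and $\tau=\log n/\sqrt n$, Algorithm~\ref{alg:elim} makes a search error with probability $O\bigl(n^{-(k+1)/2}(\log n)^{2k+2}\bigr)$.
\item Let $p\to\infty$ with $d$, $A$ and all variances bounded, and let $(\log p)^7\leq n\leq p^2$.
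Then a DAG with BIC at least $\BIC(\GG)$ can be found, with probability tending to one, in time $\exp\bigl(O(p(\log p)^3/\sqrt n)\bigr)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed $\GG$ the variances are bounded, which gives (1).
For (2), take $\tau=\log p/\sqrt n$ and $k=\lceil6Cp(\log p)^2/\sqrt n\rceil$.
Since $\binom p{k+1}\leq(ep/(k+1))^{k+1}$, the first term in Theorem~\ref{thm:finite} is at most $2^{-k}$.
Both terms tend to zero.
\end{proof}

\section{Discussion}

The number of mechanisms separating a distribution from faithfulness governs the cost of causal discovery.
For a fixed in-degree bound $d\geq36$, and under the Exponential Time Hypothesis, Theorems~\ref{thm:main} and~\ref{thm:hard} determine the exponent of this cost up to a logarithmic factor.
The algorithm needs no edges of $\CIM_p$ beyond those of GES.
The improvement comes entirely from the choice of face.

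There are limits to these results.
Positivity excludes deterministic mechanisms, and the queries in Theorem~\ref{thm:main} may have large conditioning sets.
An adversary can also make a wrong DAG sparser than the true one.
The true MEC is then still recorded, but it is not returned, and exhaustive search would not return it either.
For the same reason Section~\ref{sec:finite} bounds search errors and not all errors.
We have run no simulations.

The proof of Theorem~\ref{thm:hard} uses nodes with many children.
It would be interesting to know whether time $f(k)p^{O(1)}$ suffices when the total degree is bounded, and whether the data can indicate which faces to try first.

\appendix

\section{Proofs of Theorems in Sections~\ref{sec:lower} and~\ref{sec:finite}}
\label{sec:proofs}

For Gaussian distributions it suffices to check faithfulness on CI statements between single variables.
In the first two proofs we identify nodes with their variables.

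\subsection*{Proof of Theorem~\ref{thm:short}}
Let $m=p-4$.
Take independent standard normal variables $z_1,\dots,z_m,w_1,w_2,\varepsilon_x,\varepsilon_y$, and put
\[
x=2\sum_l z_l+w_1+w_2+\varepsilon_x,\qquad y=3\sum_l z_l+w_1+w_2+\varepsilon_y.
\]
Let $\GG$ have the $2m+4$ arrows from the sources $z_l,w_1,w_2$ to $x$ and $y$.

We first list the CI statements.
Put $a=(2,3)^T$ and $b=(1,1)^T$, and condition on some of the sources.
The covariance matrix of $(x,y)$ becomes $\Omega=I+iaa^T+jbb^T$, where $i$ is the number of remaining $z$'s and $j$ is the total variance of the remaining $w$'s.
We have
\begin{gather*}
\Omega_{xy}=6i+j,\qquad a^T\adj(\Omega)b=5,\\
\adj(\Omega)a=(2-j,\,3+j)^T,\qquad\adj(\Omega)b=(1+3i,\,1-2i)^T.
\end{gather*}
Two sources are clearly dependent if we also condition on exactly one of $x,y$.
Given both, their covariance is a nonzero multiple of $a^T\adj(\Omega)a$, $b^T\adj(\Omega)b$ or $a^T\adj(\Omega)b$, and so it is nonzero.
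Given only other sources, a source is correlated with both $x$ and $y$.
Its covariance with one of $x,y$ given also the other is a nonzero multiple of the corresponding entry of $\adj(\Omega)a$ or $\adj(\Omega)b$.
Hence the only statements that are not d-separations come from $j=2$, and they are
\[
z_l\indep x\mid\{y\}\cup Z',\qquad Z'\subseteq\{z_1,\dots,z_m\}\setminus\{z_l\}.
\]
Changing the variance of $w_1$ to $3$ gives $j\in\{0,1,3,4\}$.
So the distribution is faithful to $\GG$ outside $\{w_1\}$.

Let $\HH$ have the order $z_1,\dots,z_m,y,x,w_1,w_2$, with all pairs adjacent except the pairs $\{z_l,z_{l'}\}$ and $\{z_l,x\}$.
It is an I-map with $3m+6$ arrows.

Let $\DD$ be an I-map in which some $z_l$ is not adjacent to $x$, and fix a topological order.
By \eqref{eq:nonadj}, both $x$ and $y$ precede both $w$'s.
Another application of \eqref{eq:nonadj} shows that the skeleton of $\DD$ contains that of $\HH$.
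If the skeletons agree, then all $z$'s precede $x$ and $y$, and $y$ precedes $x$.
In that case $\DD$ is equivalent to $\HH$.
By consistency, with probability tending to one, every DAG scoring higher than $\HH$ therefore has all $m$ adjacencies $\{z_l,x\}$.

An I-map with these $m$ adjacencies contains the skeleton of $\GG$.
If it has no further arrows, then \eqref{eq:nonadj} puts all sources before $x$ and $y$.
Thus $\GG$ is the unique sparsest I-map.
\hfill\qed

\subsection*{Proof of Theorem~\ref{thm:hard}}
In \textsc{Partitioned Subgraph Isomorphism} we are given a pattern graph with $\ell$ edges and a host graph of size $h$ whose vertices are colored by the pattern vertices.
We must choose one host vertex of each color so that every pattern edge maps to a host edge.
This problem contains \textsc{Multicolored Clique}, so it is W[1]-hard \cite{CFK15}.
Under the Exponential Time Hypothesis it has no algorithm with running time $f(\ell)h^{o(\ell/\log\ell)}$ \cite{M10}.

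We use it in the following form.
Let $\Gamma$ be a simple graph of maximum degree at most $3$ with $\kappa$ vertices.
Each vertex $i$ has a nonempty list $C_i$ of \emph{choices}, and a choice assigns a label in $\{2,\dots,h+1\}$ to each edge at $i$.
A \emph{solution} is one choice per vertex such that the two labels on each edge agree.
To obtain this form, replace each pattern vertex of degree $r$ by a path on $r$ vertices, whose choices put one host vertex of that color on all incident edges.
Replace each pattern edge by a vertex, joined to a private vertex of each of the two paths, whose choices are the corresponding host edges.
Then $\kappa=3\ell$.

\smallskip\noindent\textbf{Step 1, the distribution.}
There are three kinds of nodes.
Each vertex $i$ has a set $R_i$ of ten \emph{root nodes}.
Each edge $e$ has a set $E_e$ of three \emph{link nodes}.
Each choice $c\in C_i$ is a \emph{choice node}.
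Let $E(i)$ be the union of the $E_e$ with $e\ni i$, so that $|E(i)|\leq9$.

Every link or choice node $v$ has an integer weight vector $w_v$.
For $v\in E_{ij}$ it equals $2$ on $R_i\cup R_j$ and vanishes elsewhere.
For $c\in C_i$ it equals $1$ on $R_i$ and vanishes outside $R_i\cup E(i)$.
If $c$ gives the edge $ij$ the label $\alpha$, then on $E_{ij}$ the vector $w_c$ equals
\[
10\,(\alpha,\,1,\,-\alpha-1)\ \text{ if }i<j,\qquad D\,(-\alpha-2,\,2\alpha+1,\,1-\alpha)\ \text{ if }i>j.
\]
Here $D$ is a sufficiently large integer, polynomial in the size of the instance.
The weights have three properties.
\begin{enumerate}
\item[(W1)] The entries of $w_c$ on each $E_e$ sum to zero.
\item[(W2)] For $c\in C_i$ and $c'\in C_j$, the restrictions of $w_c$ and $w_{c'}$ to $E_{ij}$ are orthogonal if and only if the two labels agree.
\item[(W3)] Let $x\neq y$, let $F$ be a nonempty set of choice nodes with $w_c(x)w_c(y)\neq0$, and let $\theta_c\in[1,2]$.
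Then $\sum_{c\in F}\theta_cw_c(x)w_c(y)\neq0$.
If $x$ and $y$ are link nodes, then the sum exceeds $80$ in absolute value.
\end{enumerate}
For (W2), the inner product is $\pm30D$ times the difference of the labels.
For (W3), terms from the same list have the same sign.
If two lists occur, then $x$ and $y$ lie in the same $E_e$, and the terms with the factor $D^2$ dominate.

Let $\delta>0$ be small.
The vectors $R_i$ are independent centered Gaussians with inverse covariance matrix $I-\delta^2J$, where $J$ is the all-ones matrix.
Every other node is
\[
v=\delta\sum_xw_v(x)\,x+\varepsilon_v
\]
with independent centered Gaussian noise.
The noise variance is $1$ at link nodes, and it is $\sigma_c^2=1-\delta^2\sum_{x\in E(i)}w_c(x)^2$ at $c\in C_i$.

Put $S_{xy}=w_x(y)+w_y(x)$, with $w_v=0$ for root nodes.
The inverse covariance matrix is $I-\delta S+\delta^2T+O(\delta^3)$.
For $x\neq y$ the entry $T_{xy}$ is $\sum_vw_v(x)w_v(y)$, reduced by $1$ if $x$ and $y$ lie in the same $R_i$.
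Taking a Schur complement gives, for distinct $x,y\in W$,
\begin{equation}
\label{eq:expand}
K^W_{xy}=-\delta S_{xy}+\delta^2\Bigl(T_{xy}-\sum_{v\notin W}S_{xv}S_{vy}\Bigr)+O(\delta^3).
\end{equation}
By the Neumann series, once $1/\delta$ exceeds a suitable polynomial in the size of the instance, the implied constant is polynomially bounded, uniformly in $W$.
The two displayed coefficients are integers.
We can therefore take $1/\delta$ to be a polynomially large integer such that all $\sigma_c^2\geq\frac12$, and such that $K^W_{xy}\neq0$ whenever one of the two coefficients is nonzero.
The covariance matrix is then rational and computable in polynomial time.

Let $N_0$ be the number of pairs with $S_{xy}\neq0$.
Let $\Phi$ be the set of pairs of link nodes lying in a common $E(i)$, and put $N=N_0+|\Phi|$.

\smallskip\noindent\textbf{Step 2, every I-map has at least $N$ arrows, and equality yields a solution.}
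Fix an I-map and a topological order.
We apply \eqref{eq:nonadj} and \eqref{eq:expand} with $W=W(x,y)$.
The $N_0$ pairs with $S_{xy}\neq0$ are adjacent.
Let $c_i$ be the first node of $C_i$, and call $i$ \emph{good} if $c_i$ precedes all of $E(i)$.

For $x,y\in R_i$, the coefficient of $\delta^2$ is $|W\cap C_i|+4|W\cap E(i)|-1$.
It can only vanish if $i$ is good.
So if $i$ is not good, then all $45$ pairs in $R_i$ are adjacent.

For $x,y\in E(i)$, the coefficient is $\sum_{c\in W}w_c(x)w_c(y)-4r$, where $r\leq20$ counts the root nodes outside $W$ on which both $w_x$ and $w_y$ are nonzero.
If $i$ is good, then $c_i\in W$, and (W3) shows that $x$ and $y$ are adjacent.

Each $E(i)$ contains at most $36$ pairs.
Thus, if $b$ vertices are not good, there are at least $N+45b-36b$ arrows.
If there are exactly $N$, then all vertices are good and no two choice nodes are adjacent.
For an edge $ij$, the set $W(c_i,c_j)$ is then disjoint from $E_{ij}$.
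The coefficient of $\delta^2$ for the pair $c_i,c_j$ is $-\sum_{x\in E_{ij}}w_{c_i}(x)w_{c_j}(x)$, and it must vanish.
By (W2) the $c_i$ form a solution.

\smallskip\noindent\textbf{Step 3, a solution yields an I-map $\GG$ with $N$ arrows and in-degree at most $36$.}
Let $(c_i)$ be a solution.
Order the nodes by listing the $c_i$, then the root nodes, then the sets $E_e$ one at a time, and finally the other choice nodes.
Define $\GG$ as follows.
The $c_i$ are sources, and each node of $R_i$ has the single parent $c_i$.
A node of $E_{ij}$ has as parents $c_i$, $c_j$, all of $R_i\cup R_j$, and the earlier nodes of $E(i)\cup E(j)$.
Every other node of $C_i$ has parents $R_i\cup E(i)$.
The adjacent pairs are exactly those counted by $N$, and the in-degree is at most $2+20+14=36$.

We check that $\GG$ is an I-map.
By (W1), $\sum_{x\in E_e}w_c(x)\,x=\sum_{x\in E_e}w_c(x)\varepsilon_x$.
Hence
\[
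\eta_i:=c_i-\delta\sum_{x\in R_i}x=\varepsilon_{c_i}+\delta\sum_{x\in E(i)}w_{c_i}(x)\varepsilon_x .
\]
The $\eta_i$ have variance $1$ and are independent of the root nodes.
By (W2) they are mutually independent.
So the pairs $(c_i,R_i)$ are independent, and given $c_i$ the inverse covariance matrix of $R_i$ is $(I-\delta^2J)+\delta^2J=I$.
This verifies the parent sets of the $c_i$ and of the root nodes.

Now fix $e=ij$.
For each vertex $l$, let $\tilde\eta_l$ be $\eta_l$ without the terms from the sets $E_f$ that precede $E_e$.
Conditioning on all nodes before $E_e$ is the same as conditioning on the root nodes, the noise variables of the earlier link nodes, and all $\tilde\eta_l$.
These three groups are independent, and by (W2) so are the $\tilde\eta_l$.
Among all these variables, only $\tilde\eta_i$ and $\tilde\eta_j$ are correlated with the noise of $E_e$.
So the conditional law of $E_e$ depends only on $R_i$, $R_j$, $\tilde\eta_i$ and $\tilde\eta_j$.
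By (W1) these are functions of $c_i$, $c_j$, $R_i$, $R_j$ and the earlier sets $E_f$ at $i$ and $j$.
This verifies the parent sets of the link nodes.
The remaining choice nodes keep their defining equations.

\smallskip\noindent\textbf{Step 4, the distribution is $16\kappa$-faithful to $\GG$.}
Let $B$ consist of the $c_i$, the root nodes and the link nodes.
Then $|B|\leq11\kappa+\frac92\kappa\leq16\kappa$.
Let $\GG_0$ be $\GG$ without the arrows into $B$.
Let $Q$ make the nodes of $B$ independent centered Gaussians with variances $\omega_u$, and keep the other mechanisms.
We show that $Q$ is faithful to $\GG_0$ for generic $\omega$.

Suppose $x$ and $y$ are d-connected given $Z$ in $\GG_0$.
Their conditional covariance is a rational function of the $\omega_u$, $u\in B\setminus Z$, and is continuous for $\omega\geq0$.
It suffices to find one such $\omega$ at which it is nonzero.
Join two nodes of $B\setminus Z$ if they have a common child in $Z$.
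The d-connection gives a path in this graph from $\fa_{\GG_0}(x)$ to $\fa_{\GG_0}(y)$.
Let $u_1,\dots,u_r$ be a shortest one, and put $\omega=1$ on it and $\omega=0$ on the rest of $B\setminus Z$.

Given $Z$, the inverse covariance matrix of $(u_1,\dots,u_r)$ is the restriction of $I+\delta^2\sum_{c\in Z\setminus B}\sigma_c^{-2}w_cw_c^T$.
It is tridiagonal because the path is shortest, and by (W3) the entries next to the diagonal are nonzero.
Hence $\Cov(u_1,u_r\mid Z)\neq0$.
Moreover, $u_1$ is the only node of the path in $\fa_{\GG_0}(x)$, and $u_r$ is the only one in $\fa_{\GG_0}(y)$.
So $\Cov(x,y\mid Z)$ is a nonzero multiple of $\Cov(u_1,u_r\mid Z)$.

\smallskip
If a solution exists, then Steps 2--4 show that the promise holds with $k=48\ell$ and that the sparsest I-maps have $N$ arrows.
Otherwise every I-map has more.
We can thus decide the instance by running a supposed algorithm for its allotted time and checking whether it outputs an I-map with $N$ arrows.
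As $s$ is polynomial in the size of the instance, both statements follow.
\hfill\qed

\subsection*{Proof of Proposition~\ref{prop:ges}}
Let $\Sigma_0$ be the covariance matrix for $\lambda_{12}=\lambda_{13}=\lambda_{24}=1$ and $\lambda_{34}=-1$.
Write $(xy|S)$ for a squared partial correlation.
Up to exchanging $2$ and $3$, the values at $\Sigma_0$ are
\[
\begin{array}{llll}
(12)=\frac12,&(12|3)=\frac13,&(12|4)=\frac35,&(12|34)=\frac16,\\[3pt]
(24)=\frac16,&(24|1)=\frac13,&(24|3)=\frac35,&(24|13)=\frac12,\\[3pt]
(23)=\frac14,&(23|1)=0,&(23|4)=\frac{16}{25},&(23|14)=\frac14,\\[3pt]
(14)=0,&(14|2)=\frac15,&(14|23)=0.&
\end{array}
\]
Adding $x\to y$ when $y$ has parents $S$ changes the BIC by $-\frac n2\log(1-\hat\rho^2_{xy|S})-\frac12\log n$, and GES makes the best such addition.

Suppose the sample covariance matrix is close to $\Sigma_0$ and $n$ is large.
The first two steps create $2-1-3$ without a v-structure, since their value $\frac12$ competes with values at most $\frac13$.
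The next two create $1\to2\gets4$ and $1\to3\gets4$, since $\frac13$ competes with values at most $\frac14$.
The fifth joins $2$ and $3$, since $\frac14$ competes with $0$.
Call the result $\TT$.

As $\TT$ is an I-map of $\Sigma_0$, by continuity so is every DAG $\DD$ with a higher BIC.
Suppose that such a $\DD$ forms an edge pair or a turn pair with $\TT$.
If $1$ and $4$ are not adjacent in $\DD$, then the table and \eqref{eq:nonadj} show that one of them is last in its order, as otherwise $\DD$ is equivalent to $\TT$.
Then $c_\DD$ and $c_\TT$ differ on both $\{1,2,4\}$ and $\{1,3,4\}$.
This is impossible, since the common pair $\{1,4\}$ is adjacent in neither DAG.
So $1$ and $4$ are adjacent in $\DD$, and $\DD$ is complete.

With probability $\Omega(\sqrt{\log n/n})$, the weights lie in a small fixed neighborhood of $(1,1,1,-1)$ and satisfy $|\lambda_{12}\lambda_{24}+\lambda_{13}\lambda_{34}|\leq\frac12\sqrt{\log n/n}$.
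Uniformly over these weights, with probability tending to one, the sample covariance matrix is close to $\Sigma_0$ and $|\hat\rho_{14}|\leq0.6\sqrt{\log n/n}$.
Then the complete DAG scores lower than $\TT$, and the search stops at $\TT$.
Finally, the maximal log-likelihood of $\GG$ is within $O_P(1)$ of that of the complete DAG, and $\GG$ has one arrow fewer than $\TT$.
Hence $\BIC(\GG)>\BIC(\TT)$ with probability tending to one.
\hfill\qed

\subsection*{Proof of Theorem~\ref{thm:finite}}
Call a node $v$ of a DAG \emph{removable} if directing all its arrows towards it gives an equivalent DAG.
The following criterion is a variant of the one in \cite{MAGK21}.

\begin{lemma}
\label{lem:removable}
Let $N$ be the set of moral neighbors of $v$ in a DAG.
Suppose that no set $W$ with $v\in W\subseteq N\cup\{v\}$ contains distinct $x,y$ that are d-separated by $W\setminus\{x,y\}$.
Then $N$ is the set of neighbors of $v$, and $v$ is removable.
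\end{lemma}

\begin{proof}
Fix a topological order, and suppose that $y\in N$ is not adjacent to $v$.
Put $W=W(v,y)\cap(N\cup\{v\})$.
In the subgraph induced on the ancestral set $W(v,y)$, all moral neighbors of $v$ lie in $W\setminus\{v,y\}$.
So this set d-separates $v$ and $y$, a contradiction.

If $c$ is a child of $v$ and $y\in N$ precedes $c$, then $y\in\pa(c)$, as otherwise $W=\fa(c)\cup\{y\}$ contradicts the hypothesis.
Thus the children $c_1,\dots,c_r$ of $v$, in order, satisfy $\pa(c_i)=\fa(v)\cup\{c_1,\dots,c_{i-1}\}$.
We may reverse $v\to c_1,\dots,v\to c_r$ in turn, and each arrow is covered when it is reversed.
\end{proof}

Let $1,\dots,p$ be a topological order of $\GG$.
Constants below depend only on $d$, $A$ and $M$.
Call $U$ \emph{closed} if $X_U$ is Markov to $\GG|_U$ for all weights.
If $U$ is closed, then so is $U\cap[t]$, and so is $U\setminus\{v\}$ for every removable node $v$ of $\GG|_U$.
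For closed $U$ the factorization gives, after padding with zeros,
\begin{equation}
\label{eq:closed}
K^U=\sum_{t\in U}\bigl(K^{\fa(t)\cap U}-K^{\pa(t)\cap U}\bigr).
\end{equation}
Call $t$ \emph{regular} if $|K^W_{xy}|\geq\tau$ for all distinct $x,y\in W\cap\fa(t)$ and all $W$ with $\max W=t$ that are closed or contained in $\fa(t)$.

\smallskip\noindent\textbf{Step 1, few nodes are irregular.}
By \eqref{eq:closed}, for closed $W$ the function $K^W_{xy}$ of the weights depends on $W$ only through its intersection with the at most $d+1$ families containing $x$.
So the regularity of $t$ involves a bounded number of functions.

Fix one of them, and condition on the weights into the nodes before $t$.
Let $\beta$ be the coefficient vector and $\sigma^2\leq\Var(X_t)$ the residual variance in the regression of $X_t$ on $X_{W\setminus\{t\}}$.
For distinct $x,y\in\pa(t)\cap W$ we have
\[
K^W_{xt}=-\beta_x/\sigma^2,\qquad K^W_{xy}=K^{W\setminus\{t\}}_{xy}+\beta_x\beta_y/\sigma^2.
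\]
Condition also on the weights $\lambda_{ut}$ with $u\notin W$.
Then $\sigma^2$, $K^{W\setminus\{t\}}$ and all $\beta_x-\lambda_{xt}$ are fixed.
So the $\beta_x$ are independent with densities at most $A$.
If $\sigma^2\leq M$, the two entries are smaller than $\tau$ in absolute value with probability at most $2AM\tau$ and
\[
\mathbb E\min\bigl(1,\,2AM\tau/|\beta_y|\bigr)=O(\tau\log(1/\tau)),
\]
respectively.

Consider the event that $\Var(X_t)\leq M$ and $t$ is irregular.
It depends only on the weights into $1,\dots,t$.
Given the weights into $1,\dots,t-1$, it has probability at most $q=C\tau\log(1/\tau)$.
Hence more than $k$ of these events occur with probability at most $\binom p{k+1}q^{k+1}$.

\smallskip\noindent\textbf{Step 2, the estimates are accurate.}
The weight matrix $\Lambda$ has absolute row and column sums at most $d$, and $\Sigma^{-1}=(I-\Lambda)(I-\Lambda)^T$.
So the eigenvalues of $\Sigma$, and of all its marginal and conditional covariance matrices, are at least $(d+1)^{-2}$.
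If the variances are at most $M$, the quantities in (T1) and (T2) are therefore uniformly Lipschitz functions of the at most $(d+2)^2$ entries they involve, in a neighborhood of fixed radius.
By Bernstein's inequality for products of Gaussian variables, all of them are estimated with error less than $\gamma\tau/2$, except with probability $Cp^2e^{-n\tau^2/C}$.

\smallskip\noindent\textbf{Step 3, the correct pin list succeeds.}
Assume that the estimates are this accurate and that the set $B$ of irregular nodes has at most $k$ elements.
Consider the run with $L=L(\GG,B)$.
We show by induction that each round removes a removable node of $\GG|_U$ and assigns it its neighbors in $\GG|_U$ as parents.
In particular $U$ remains closed.
By construction, the remaining pins are those of $B\cap U$, and their families lie in $U$.

Suppose that $(v,S)$ passes, with $v\notin F$.
Let $N$ be the set of moral neighbors of $v$ in $\GG|_U$, so that $|N|\leq d^2$.
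By \eqref{eq:closed}, row $v$ of $K^U$ is supported on $N\cup\{v\}$.
For $y\in N$, let $t$ be the last node of $U$ whose family contains $v$ and $y$.
Since $v\notin F$, the node $t$ is regular, and so $|K^U_{vy}|=|K^{U\cap[t]}_{vy}|\geq\tau$.

Suppose that $Y=N\setminus S$ is nonempty, and put $\Omega=\Cov(X_{Y\cup\{v\}}\mid X_S)$.
As $S\cup Y\supseteq N$, row $v$ of $\Omega^{-1}$ is a part of row $v$ of $K^U$.
Thus $K^U_{vv}\Omega_{vY}+K^U_{vY}\Omega_{YY}=0$, and
\[
\tau\leq\|K^U_{vY}\|\leq(d+1)^4\,d\,\max_{y\in Y}|\Omega_{vy}|.
\]
So some $|\Omega_{vy}|\geq\gamma\tau$, contradicting (T1).
Hence $S\supseteq N$.
Any $y\in S\setminus N$ would have $K^{S\cup\{v\}}_{vy}=0$, contradicting (T2), so $S=N$.
Since $U$ is closed, (T2) also rules out the d-separations in Lemma~\ref{lem:removable}.
Thus $v$ is removable and $S$ is its set of neighbors.

Suppose instead that no such pair passes, and let $t=\max U$.
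If $t$ were regular, then $t\notin F$, and $(t,\pa(t)\cap U)$ would satisfy (T1) by the Markov property and (T2) by regularity.
So $t$ is the node of the last remaining pin.
It is a sink of $\GG|_U$ and receives its true parents.
This completes the induction.

The recorded DAG $\HH$ has the skeleton of $\GG$.
Consider an induced path on three nodes, and let $v$ be the first of them to be removed, say from $U$.
The path is a v-structure of $\HH$ if and only if $v$ is its middle node.
The same holds in the DAG obtained from $\GG|_U$ by directing all arrows at $v$ towards $v$, which is equivalent to $\GG|_U$.
Hence $\HH$ and $\GG$ have the same v-structures, and they are equivalent.
\hfill\qed

\end{document}
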